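\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip,geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\Cc{\mathcal{C}}
\def\Mc{\mathcal{M}}
\def\Pc{\mathcal{P}}
\def\BMO{\mathbb{H}^2_{BMO}}
\def\eps{\varepsilon}

\title{Common Agency with Communication:\\ Efficiency and a Folk Theorem in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the continuous-time common agency model of Mastrolia and Ren, each Principal posts one contract, and competition weakens the incentives of the Agent. We allow each Principal to communicate privately with the Agent, through menus and lotteries. The Principals still cannot communicate with each other or contract on each other's offers. The Agent has exponential utility and controls the drift of a Brownian output, at a strictly convex and coercive cost subject to a nondegeneracy condition. We construct mechanisms under which he strictly prefers to report any deviation that would alter his incentives. For any number of risk-neutral Principals with a linear total payoff, the best equilibrium surplus per unit of time then tends to the cooperative one as the horizon grows. For almost every such payoff, the total loss is exponentially small. In the nondegenerate linear-quadratic model with risk-neutral Principals, we prove a folk theorem which characterizes, up to ties, the equilibrium profiles of Lipschitz path-dependent contracts when payoffs are Lipschitz. With linear payoffs in that model, two Principals attain the cooperative optimum exactly, at every horizon. For more Principals we give an explicit criterion, sharp up to the case of equality.

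\vspace{3mm}
\noindent{\bf Key words:} moral hazard, common agency, competing mechanisms, folk theorem, quadratic BSDEs.

\vspace{2mm}
\noindent{\bf AMS subject classifications:} 91B41, 91B43, 91A15, 93E20, 60H30.

\vspace{2mm}
\noindent{\bf JEL subject classifications:} C73, D82, D86.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider a physician who is paid by several insurers. Each insurer (\textit{she}) gains when the physician (\textit{he}) works to reduce the cost of care, and none of them observes this work. A bonus offered by one insurer also benefits her rivals, who can profit further by insuring the physician against it. One therefore expects weak incentives. Suppose now that each insurer may let the physician choose among several payment schemes, while the insurers remain unable to talk to each other. This paper asks how much of the loss is then left.

The continuous-time theory of moral hazard starts with Holmstr\"om and Milgrom \cite{HM87}, and its martingale methods were developed in \cite{San,CPT}. Common agency was formulated by Bernheim and Whinston \cite{BW}. Under their assumptions, competing Principals reach the cooperative outcome only when that outcome is first best. Holmstr\"om and Milgrom \cite{HM88} and Dixit \cite{Dix} measured the loss in the linear-quadratic model: $N$ risk-neutral Principals behave like one Principal whose Agent is $N$ times more risk-averse. Mastrolia and Ren \cite{MR} formulated the game with path-dependent contracts and reduced it to a system of HJB equations. In their linear-quadratic example with two Principals, the equilibrium effort equals the cooperative one only if the Agent is risk-neutral. A similar distortion appears in the recent robust model of Zuo \cite{Zuo}.

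In all these models a Principal posts one contract and no message is sent. Peters \cite{Pet01} and Martimort and Stole \cite{MS} showed that communication with a common Agent can be represented by menus, and that it can create new equilibria. Peters \cite{Pet03} gave conditions under which single offers lose nothing, and Attar, Piaser and Porteiro \cite{APP} argued that such conditions lend little support to single offers under moral hazard. Contracts which are offered only to deter rivals are familiar from non-exclusive insurance \cite{BG,AC}; see also \cite{Fen} for screening games. The folk theorems for competing mechanisms closest to ours need another source of information about deviations. Yamashita \cite{Yam} compares the reports of at least three Agents, and Szentes \cite{Sze} lets contracts refer to other contracts. Neither is available here. To our knowledge, what communication with a single Agent can achieve in the model of \cite{HM88,Dix,MR} has not been determined.

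We study this question with constant coefficients and no discounting, under Assumptions \ref{as:cost} and \ref{as:nd}. We require a deviation to be unprofitable under \emph{every} best response of the Agent, so that no punishment rests on the way he breaks ties. Our basic tool is Theorem \ref{thm:main}, a sufficient condition for equilibrium which allows any concave utilities for the Principals. For risk-neutral Principals it leads to three results.
\begin{itemize}
\item \emph{Efficiency over long horizons} (Theorem \ref{thm:long}). If the total payoff is linear, then for every $N$ the smallest equilibrium loss relative to cooperation is $o(T)$. For almost every linear payoff it is exponentially small in $T$. Without communication it is proportional to $T$ already for quadratic costs.
\item \emph{A folk theorem} (Theorem \ref{thm:folk}). For quadratic costs, each Principal can secure a payoff given by an explicit backward SDE. A profile of contracts with bounded sensitivities is an equilibrium outcome if it holds the Agent to his reservation value and gives every Principal strictly more than this payoff.
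\item \emph{Exact efficiency} (Theorem \ref{thm:exact}). For quadratic costs and a linear total payoff, the cooperative optimum is an equilibrium outcome when an explicit number is positive, and is not when it is negative. With two Principals, the case of \cite[Section 5]{MR}, it always is.
\end{itemize}

The construction rests on a property of exponential utility. If a branch of a lottery has probability $\rho$ and carries a bonus $k$, then an Agent with risk aversion $R$ cares only about the weight $\rho e^{-Rk}$. A rival Principal does not pay the bonus, and cares only about $\rho$. A message can therefore have a very small effect on the Agent and a large effect on the rival. We use the small effect to make the Agent reveal deviations, in the spirit of a quadratic scoring rule \cite{Sav}, and the large effect to punish them. Over long horizons we add a statistical review of the output, an idea which goes back to Radner \cite{Rad}.

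Section \ref{sec:model} describes the game and Section \ref{sec:agent} treats the Agent. Section \ref{sec:principals} contains the construction and the result on long horizons. Section \ref{sec:lq} deals with the linear-quadratic model.

\paragraph{Notations.} The horizon is $T>0$, and integrals without bounds are over $[0,T]$. The canonical process $X$ on $C([0,T],\R^d)$ is a Brownian motion under the Wiener measure $\P$, and we use its augmented filtration. We write $\BMO$ for the space of predictable $\R^d$-valued processes $Z$ such that $\E_\tau[\int_\tau^T|Z_t|^2dt]$ is bounded uniformly over stopping times $\tau$. For $Z\in\BMO$, the stochastic exponential $\mathcal E(\int Z\cdot dX)$ is a martingale, and the resulting change of measure preserves $\BMO$ \cite{Kaz}. The indices $i,j$ refer to Principals and $k$ to coordinates.

\section{The multi-Principal/Agent model with communication}\label{sec:model}

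There are $N\ge2$ Principals and one Agent, with risk aversion $R>0$. The Agent chooses the drift of $X$ in a set $A$, at cost $c$. A constant invertible volatility matrix can be removed by a change of coordinates.

\begin{assumption}\label{as:cost}
The set $A\subset\R^d$ is closed, convex and contains $0$. The function $c:A\to[0,\infty)$ is continuous and strictly convex, $c(0)=0$, and $c(a)\ge|a|^2/C-C$ for some $C>0$.
\end{assumption}

Let $b(z)$ be the unique maximizer of $z\cdot a-c(a)$ over $A$, and set
\[
h(z):=c(b(z))+\tfrac R2|z|^2,\qquad g(z):=z\cdot b(z)-h(z),
\]
\[
S(\beta,z):=\beta\cdot b(z)-h(z),\qquad H(\beta):=\max_zS(\beta,z).
\]
Thus $S(\beta,z)$ is the rate of surplus of a project with slope $\beta$ when the Agent is paid with slope $z$. The map $b$ is continuous, has linear growth and vanishes at $0$. The function $g$ is $C^1$, with $\nabla g(z)=b(z)-Rz$. As $|z|\to\infty$, $S(\beta,z)\to-\infty$ locally uniformly in $\beta$. The function $H$ is convex and nonnegative, and $H(0)=0$.

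\begin{assumption}[Nondegeneracy]\label{as:nd}
One of the following holds:
\begin{itemize}
\item[(a)] $A$ is bounded, or $c(a)/|a|^2\to\infty$ as $|a|\to\infty$;
\item[(b)] $\nabla g$ is injective.
\end{itemize}
\end{assumption}

Both assumptions are in force throughout, except in Remark \ref{rem:deg}.

An \emph{effort} is an $A$-valued process $\nu\in\BMO$. It induces the measure $\P^\nu$ with density $\mathcal E(\int\nu\cdot dX)_T$, under which $W^\nu:=X-\int_0^\cdot\nu_tdt$ is a Brownian motion. The certainty equivalent of the Agent for a total payment $\xi$ is
\[
U^A(\xi,\nu):=-\frac1R\log\E^\nu\Big[e^{-R(\xi-\int c(\nu_t)dt)}\Big],\qquad U^A(\xi):=\sup_\nu U^A(\xi,\nu).
\]
His reservation value is $r_0\in\R$. The set of \emph{contracts} is the vector space
\[
\Cc:=\Big\{\xi^0+\int\gamma_t\cdot dX_t:\ \xi^0\text{ a bounded random variable},\ \gamma\text{ bounded and predictable}\Big\}.
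\]
By the Clark--Ocone formula, it contains the functionals of $X$ which are Lipschitz for the uniform norm. Principal $i$ owns a project which pays $\ell_i\in\Cc$, and she has a concave, strictly increasing utility $U_i:\R\to\R$. We set $L:=\sum_i\ell_i$.

\begin{definition}[Mechanisms]
A mechanism of depth $0$, or menu, is a nonempty subset of $\Cc$. A mechanism of depth $n$ is a nonempty set of finitely supported lotteries over mechanisms of depth $n-1$.
\end{definition}

We fix any $n\ge1$. Mechanisms of smaller depth, and in particular single contracts, are regarded as mechanisms of depth $n$ by means of trivial lotteries. The Principals simultaneously commit to mechanisms of depth $n$, which the Agent accepts or rejects as a whole. In each of $n$ rounds, all before time $0$, he selects one lottery from the current mechanism of each Principal. This selection is his message to her. The lotteries are drawn independently and he observes the draws. At the end he picks one contract from each final menu, and an effort. No mechanism refers to the offer, the messages or the draws of another Principal.

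A strategy of the Agent generates a finite tree. Each leaf $e$ has a probability $\mathsf p_e>0$, contracts $\xi_e^1,\dots,\xi_e^N$ with sum $\xi_e$, and an effort $\nu_e$. The \emph{value} of the strategy and the payoff of Principal $i$ are
\[
-\frac1R\log\sum_e\mathsf p_e\exp\big(-RU^A(\xi_e,\nu_e)\big)\qquad\text{and}\qquad\sum_e\mathsf p_e\,\E^{\nu_e}\big[U_i(\ell_i-\xi^i_e)\big].
\]
A \emph{best response} is a strategy of maximal value. It is optimal on every subtree. By Jensen's inequality, the value of a strategy is at most the mean of its values at the leaves.

We shall often use menus which let the Agent adjust his exposure over time.

\begin{definition}[Tariffs and accounts]
A tariff consists of a compact metric space $B$ and bounded maps $\beta_t(x)\in\R^d$ and $f_t(x)\in\R$, predictable in $(t,\omega)$ and continuous in $x\in B$. Its trading set is
\[
\Theta:=\Big\{\int\beta_t(x_t)\cdot dX_t-\int f_t(x_t)dt:\ x\text{ predictable and $B$-valued}\Big\}.
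\]
An account is a menu $\xi+\Theta$ with $\xi\in\Cc$.
\end{definition}

Tariffs are added by taking the product of the spaces $B$ and adding the maps. A sum of accounts is therefore an account. So is a single contract.

\begin{definition}[Equilibrium]\label{def:eq}
An equilibrium consists of $N$ mechanisms and a best response of value at least $r_0$, with finite payoffs $v^1,\dots,v^N$, such that for every $i$:
\begin{itemize}
\item[(E1)] if Principal $i$ switches to any other mechanism, every best response of value at least $r_0$ gives her at most $v^i$;
\item[(E2)] if she switches to an account, the Agent has a best response.
\end{itemize}
It implements $(\xi^1,\dots,\xi^N)$ if these are the contracts at every leaf.
\end{definition}

As in \cite{MR}, a deviation must respect the participation constraint, and ties are broken in favour of the deviator. Such equilibria are called strongly robust in \cite{Han}. Condition (E2) prevents the Principals from blocking simple deviations by destroying the existence of best responses.

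\section{Solving the Agent problem}\label{sec:agent}

We use three standard facts about the equation
\begin{equation}\label{eq:bsde}
\xi=y-\int F_t(Z_t)dt+\int Z_t\cdot dX_t,\qquad(y,Z)\in\R\times\BMO,
\end{equation}
for $\xi\in\Cc$. Shifting $Z$ by a bounded process reduces them to the case of bounded $\xi$.
\begin{itemize}
\item[(B1)] If $F$ is predictable, continuous in $z$ and $|F_t(z)|\le C(1+|z|^2)$, there is a solution \cite{Kob}. (The solution in \cite{Kob} has a bounded value process, which implies $Z\in\BMO$.)
\item[(B2)] If moreover $F$ is $C^1$ in $z$ with $|\nabla F_t(z)|\le C(1+|z|)$, the solution is unique and the comparison principle holds. This follows by linearization and Girsanov's theorem.
\item[(B3)] If $F^m$ and $F$ satisfy these conditions with the same $C$, and $F^m$ increases to $F$ locally uniformly, then $y^m\to y$. This is the monotone stability theorem of \cite{Kob}.
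\end{itemize}
For $Z\in\BMO$ put
\[
I(Z):=\int Z_t\cdot dX_t-\int g(Z_t)dt.
\]
Every contract is $y+I(Z)$ for a unique pair $(y,Z)$, and we call $Z$ its \emph{sensitivity}. For $\beta,Z\in\BMO$, the definitions give
\begin{equation}\label{eq:surplus}
\E^{b(Z)}\Big[\int\beta_t\cdot dX_t-I(Z)\Big]=\E^{b(Z)}\Big[\int S(\beta_t,Z_t)dt\Big].
\end{equation}
The next lemma is the usual verification argument; compare \cite[Section 3]{MR}.

\begin{lemma}\label{lem:contract}
For $Z\in\BMO$ we have $U^A(y+I(Z))=y$, and $b(Z)$ is the unique optimal effort. If $\xi\ge y+I(Z)$, with strict inequality on a set of positive probability, then $U^A(\xi)>y$.
\end{lemma}

\begin{proof}
For any effort $\nu$,
\[
e^{-R(I(Z)-\int c(\nu)dt)}=\mathcal E\Big(-R\int Z\cdot dW^\nu\Big)_T\exp\Big(R\int\big[Z\cdot b(Z)-c(b(Z))-Z\cdot\nu+c(\nu)\big]dt\Big).
\]
The first factor has $\P^\nu$-mean one. The bracket is nonnegative and vanishes only where $\nu=b(Z)$. For the last claim, use the effort $b(Z)$.
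\end{proof}

\begin{lemma}\label{lem:account}
Let $\xi+\Theta$ be an account, and put $F_t(\zeta):=\max_{x\in B}\{g(\zeta+\beta_t(x))-f_t(x)\}$.
\begin{itemize}
\item[(i)] $U^A$ attains its maximum on $\xi+\Theta$. This maximum is $y$, for any solution of \eqref{eq:bsde}.
\item[(ii)] Suppose that the process $x$ is optimal and yields the sensitivity $Z$. Then, $dt\otimes\P$-almost everywhere, $x_t$ attains the maximum in $F_t(Z_t-\beta_t(x_t))$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $(y,\zeta)$ solve \eqref{eq:bsde}. The contract obtained from $x$ is
\[
y+I(\zeta+\beta(x))-\int\big[F(\zeta)-g(\zeta+\beta(x))+f(x)\big]dt.
\]
The bracket is nonnegative. It vanishes for a predictable maximizer, which exists by measurable selection. Apply Lemma \ref{lem:contract}.

(ii) Write the optimal contract as $y+I(Z)$, put $\zeta:=Z-\beta(x)$, and let $x'$ be a predictable maximizer in $F(\zeta)$. The contract obtained from $x'$ is
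\[
y+I(\zeta+\beta(x'))+\int\big[F(\zeta)-g(Z)+f(x)\big]dt.
\]
The bracket is nonnegative, so it must vanish by Lemma \ref{lem:contract}.
\end{proof}

Assumption \ref{as:nd} is used only through the following lemma. It says that what the Agent would pay for additional exposure reveals the exposure he already has.

\begin{lemma}\label{lem:detect}
For every $r>0$ there is $m>0$ with the following property. If $|z'|\le r$ and $z\ne z'$, then
\[
g(z+x)-g(z)>g(z'+x)-g(z')\qquad\text{for some }|x|\le m.
\]
\end{lemma}

\begin{proof}
Let $\psi(x):=g(z+x)-g(z'+x)$. We need $\psi(x)>\psi(0)$. If $\nabla g(z)\ne\nabla g(z')$, a small $x$ will do. This settles case (b).

In case (a), the inequality $c(b(z))\le z\cdot b(z)$ gives $b(z)=o(|z|)$. Hence $|\nabla g(z)|\to\infty$, and it remains to treat $|z|\le r'$ for some $r'\ge r$. Let $\iota:=(z-z')/|z-z'|$. By the mean value theorem,
\[
\frac{\psi(-m\iota)}{|z-z'|}\ge Rm-Rr'-\sup_{|x|\le m+r'}|b(x)|,\qquad\frac{\psi(0)}{|z-z'|}\le\sup_{|x|\le r'}|\nabla g(x)|.
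\]
The first bound tends to infinity with $m$.
\end{proof}

\section{Solving the Principals problem}\label{sec:principals}

\subsection{Equilibrium conditions}

To punish a Principal, her rivals must offer the Agent terms under which she cannot profit from trading with him. The following condition ensures this.

\begin{definition}
A tariff is deterrent if, for all $(t,\omega)$, all $\zeta\in\R^d$ and every maximizer $x$ of $g(\zeta+\beta_t(\cdot))-f_t(\cdot)$,
\[
S\big(\beta_t(x),\zeta+\beta_t(x)\big)\le f_t(x).
\]
\end{definition}

For example, the tariff with the single item $(\beta,f)=(\beta,H(\beta))$ is deterrent.

Given contracts $\xi^1,\dots,\xi^N$ whose sum $\xi$ has sensitivity $Z^\star$, we write
\begin{equation}\label{eq:eta}
v^i:=\E^{b(Z^\star)}\big[U_i(\ell_i-\xi^i)\big],\qquad\eta^i:=\ell_i+\sum_{j\ne i}\xi^j.
\end{equation}
Thus $\eta^i$ is the joint income of Principal $i$ and the Agent.

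\begin{theorem}\label{thm:main}
Let $\xi^1,\dots,\xi^N\in\Cc$ have sum $r_0+I(Z^\star)$, with $Z^\star$ bounded. Suppose that there are $N$ tariffs, with trading sets $\Theta^1,\dots,\Theta^N$, and numbers $y^1,\dots,y^N$ such that for every $i$:
\begin{itemize}
\item[(a)] the sum of the tariffs $j\ne i$ is deterrent;
\item[(b)] $\eta^i\le y^i+\theta$ for some $\theta\in\sum_{j\ne i}\Theta^j$;
\item[(c)] $U_i(y^i-r_0)<v^i$.
\end{itemize}
Then $(\xi^1,\dots,\xi^N)$ is implemented by an equilibrium in which the best response of the Agent is unique.
\end{theorem}

\subsection{General case: construction of the mechanisms}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the mechanisms.} Take $m$ from Lemma \ref{lem:detect}, with $r$ a bound for $|Z^\star|$. Define the accounts
\begin{align*}
M_0^j&:=\{\xi^j\},\\
M_1^j&:=\big\{\xi^j+I(Z^\star+x)-I(Z^\star):\ x\text{ predictable},\ |x|\le m\big\},\\
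\Pc^j&:=\ell_j-\frac L{N-1}+\Theta^j.
\end{align*}
The tariff of $M_1^j$ is $\beta_t(x)=x$, $f_t(x)=g(Z_t^\star+x)-g(Z_t^\star)$. The accounts $\Pc^j$ satisfy
\begin{equation}\label{eq:anon}
\ell_i+\sum_{j\ne i}\Pc^j=\sum_{j\ne i}\Theta^j\qquad\text{for every }i,
\end{equation}
so the Principals will not need to learn who has deviated.

All contracts in these accounts have the form $\xi^0+\int\gamma\cdot dX$ with uniform bounds on $\xi^0$ and $\gamma$. By \eqref{eq:surplus} and $S(\gamma,\cdot)\le H(\gamma)$, there is $K\ge0$ such that
\begin{equation}\label{eq:K}
\E^{b(Z)}\Big[\ell_i+\sum_{j\ne i}\chi^j-I(Z)\Big]\le K\qquad\text{for all }i,\ Z\in\BMO,\ \chi^j\in M_1^j\cup\Pc^j.
\end{equation}
Put $M_2^j:=\Pc^j\cup\{\xi^j-K\}$.

Let $0<\eps\le1/(N+1)$, to be fixed in Step 4. For $s\in[0,\eps]$ define weights and probabilities by
\[
(w_0,w_1,w_2)(s):=\big(1-s+(N+1)s^2,\ s,\ s^2\big),\qquad(\rho_0,\rho_1,\rho_2):=(\eps,\ \eps,\ 1-2\eps).
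\]
Note that $1-\eps\le w_0\le1$. Principal $j$ asks for a message $s\in[0,\eps]$ in the first round. If $s=0$, she offers $M_0^j$. If $s>0$, she offers the menu
\[
M_a^j+\frac1R\log\frac{\rho_a}{w_a(s)}\qquad\text{with probability }\rho_a,\quad a=0,1,2.
\]
We call the added constant the bonus. She makes no use of later rounds.

\emph{Step 2: no deviation.} For $a\in\{0,1,2\}^N$, let $u(a)$ be the best value the Agent can obtain from the menus $M^j_{a_j}$, without bonuses. The best value he can obtain with messages $s=(s_j)$ is $-\frac1R\log J(s)$, where
\begin{equation}\label{eq:J}
J(s):=\sum_a\Big(\prod_jw_{a_j}(s_j)\Big)e^{-Ru(a)}.
\end{equation}
This also holds when some messages are zero, since $w(0)=(1,0,0)$.

Let $1_j$ be the $j$th unit vector. Suppose that $u(1_j)=u(0)$ for all $j$. We keep only the terms $a=0$ and $a=1_j$ in \eqref{eq:J}, and use $\prod(1-t_j)\ge1-\sum t_j$ for $t_j\in[0,1]$. This gives
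\begin{align}
e^{Ru(0)}J(s)&\ge\Big(\prod_jw_0(s_j)\Big)\Big(1+\sum_js_j\Big)\notag\\
&\ge1-\Big(\sum_js_j\Big)^2+(N+1)\sum_js_j^2\ \ge\ 1+\sum_js_j^2.\label{eq:silent}
\end{align}
So $s=0$ is the unique minimizer of $J$.

When nobody deviates, each total contract available at $a=1_j$ is of the form $r_0+I(Z^\star+x)$. Hence $u(1_j)=u(0)=r_0$. The unique best response is to send $s=0$, take the contracts $\xi^j$, and exert the effort $b(Z^\star)$.

\emph{Step 3: unreported deviations.} Let Principal $i$ switch to any mechanism, and fix a best response of value at least $r_0$. In the first round it selects a lottery $\Lambda$ from Principal $i$ and sends messages $s=(s_j)_{j\ne i}$ to the others.

For $a=(a_j)_{j\ne i}$, now let $u(a)\in(-\infty,\infty]$ be the supremum of the value of the Agent when he holds the menus $M^j_{a_j}$, without bonuses, and continues with Principal $i$ from $\Lambda$. Define $J$ by \eqref{eq:J}, with products over $j\ne i$. Then $s$ minimizes $J$. For every draw $a$ of positive probability the best response attains $u(a)$, which is therefore finite. This always includes $a=0$.

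Since $M_0^j\subset M_1^j$, we have $u(a+1_j)\ge u(a)$ whenever $a_j=0$. Moreover, the sum of the menus at $a=1_j$ is the same set for all $j\ne i$. So $u(1_j)$ does not depend on $j$.

Suppose first that $u(1_j)=u(0)$. By \eqref{eq:silent}, $s=0$. Write the total contract at a leaf $e$ as $y_e+I(Z_e)$. If $Z_e\ne Z^\star$, then Lemmas \ref{lem:account}(ii) and \ref{lem:detect} show that the account $M^j_1$ would let the Agent do strictly better at this leaf. He could leave the other leaves unchanged, so $u(1_j)>u(0)$, a contradiction. Thus $Z_e=Z^\star$ at every leaf. The effort is $b(Z^\star)$, and Principal $i$ pays $\xi^i+y_e-r_0$. The mean of the $y_e$ is at least $r_0$. As $U_i$ is concave and increasing, her payoff is at most $v^i$.

\emph{Step 4: reported deviations.} Suppose now that $u(1_j)>u(0)$. If $s_j=0$ for some $j\ne i$, then
\[
\frac{\partial J}{\partial s_j}(s)=\sum_{a:\,a_j=0}\Big(\prod_{l\ne i,j}w_{a_l}(s_l)\Big)\big(e^{-Ru(a+1_j)}-e^{-Ru(a)}\big)<0,
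\]
which contradicts minimality. So all the messages are positive, and the draw $\mathbf 2:=(2,\dots,2)$ has probability $q_\eps:=(1-2\eps)^{N-1}$. Also $(1-\eps)^{N-1}e^{-Ru(0)}\le J(s)\le e^{-Rr_0}$, so that
\begin{equation}\label{eq:u0}
u(0)\ge r_0+\frac{N-1}R\log(1-\eps).
\end{equation}
Each of the three menus of Principal $j$ contains $\xi^j$ or $\xi^j-K$. By (b) and \eqref{eq:anon}, the sum of the menus at $a=\mathbf2$ contains a contract which dominates $\sum_{j\ne i}\xi^j-y^i$. The Agent can always deal with Principal $i$ as he does at $a=0$. Therefore
\begin{equation}\label{eq:mimic}
u(a)\ge u(0)-(N-1)K\quad\text{for all }a,\qquad u(\mathbf2)\ge u(0)-y^i.
\end{equation}

Consider a leaf $e$ which follows the draw $a$. Let $\chi^j\in M^j_{a_j}$ be the chosen contracts, without bonuses, and let $\Pi$ be $\ell_i$ minus the payment of Principal $i$. Write the total contract, without bonuses, as $y_e+I(Z_e)$. The effort is $b(Z_e)$, and
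\[
\E^{b(Z_e)}[\Pi]=-y_e+\E^{b(Z_e)}\Big[\ell_i+\sum_{j\ne i}\chi^j-I(Z_e)\Big].
\]
The last expectation is at most $K$ by \eqref{eq:K}. We claim that it is at most $0$ when $a=\mathbf2$. If some $\chi^j$ equals $\xi^j-K$, this again follows from \eqref{eq:K}. Otherwise $\chi^j\in\Pc^j$ for all $j\ne i$. By \eqref{eq:anon}, the Agent has then made an optimal choice $x$ in the account $-\Pi+\sum_{j\ne i}\Theta^j$. Let $(\beta,f)$ be its tariff. By \eqref{eq:surplus}, the expectation equals
\[
\E^{b(Z_e)}\Big[\int\big(S(\beta(x),Z_e)-f(x)\big)dt\Big],
\]
which is nonpositive by Lemma \ref{lem:account}(ii) and (a). This proves the claim.

Given $a$, the mean of the $y_e$ is at least $u(a)$. By \eqref{eq:u0} and \eqref{eq:mimic}, the overall mean of $\Pi$ is at most
\[
q_\eps y^i+(1-q_\eps)NK-r_0-\frac{N-1}R\log(1-\eps).
\]
This bound does not depend on the deviation, and it tends to $y^i-r_0$ as $\eps\to0$. By (c) and Jensen's inequality, we can fix $\eps$ so small that, for every $i$, the deviator gets less than $v^i$. This proves (E1).

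\emph{Step 5: existence of best responses.} Suppose that the deviator offers finitely many lotteries in each round, and that her final menus are finite unions of accounts. By Lemma \ref{lem:account}(i) and backward induction, each $u(a)$ is attained. There are finitely many choices of $\Lambda$, and $J$ is continuous on $[0,\eps]^{N-1}$. So a best response exists. In particular (E2) holds.
\end{proof}

\paragraph{Interpretation.} The account $M_1^j$ lets the Agent change his exposure at prices which leave him indifferent if his total contract is the expected one. It becomes valuable as soon as a rival alters his incentives. He then asks for a little of it, and this request sets off the punishment. In equilibrium no lottery is drawn, and each Principal pays the single contract $\xi^j$.

\subsection{Risk-neutral Principals and long horizons}

In this subsection $U_i(x)=x$ for all $i$, and $L=p\cdot X_T$ for some $p\in\R^d$. The individual payoffs $\ell_i\in\Cc$ are arbitrary. The \emph{surplus} of an equilibrium is $r_0+\sum_iv^i$. By \eqref{eq:surplus} and Jensen's inequality,
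\begin{equation}\label{eq:coop}
r_0+\sum_iv^i=r_0+\sum_e\mathsf p_e\Big(-y_e+\E^{b(Z_e)}\int S(p,Z_e)dt\Big)\le TH(p),
\end{equation}
where $y_e+I(Z_e)$ is the total contract at the leaf $e$. The bound $TH(p)$ is the cooperative, or second-best, surplus of \cite{HM87}. Merged Principals attain it with the linear contract $r_0+I(z)$, where $z$ maximizes $S(p,\cdot)$.

\begin{theorem}\label{thm:long}
Fix $N\ge2$ and $p\in\R^d$. Let the Principals be risk-neutral, with $L=p\cdot X_T$.
\begin{itemize}
\item[(i)] For every $\eps>0$ and all large $T$, there is an equilibrium with surplus at least $T(H(p)-\eps)$.
\item[(ii)] Suppose that $S(p,\cdot)$ has a unique maximizer, which holds for Lebesgue almost every $p$. Then there is $\gamma>0$ such that, for all large $T$, some equilibrium has surplus at least $TH(p)-e^{-\gamma T}$.
\end{itemize}
In both cases the total payoff can be divided among the Principals in any way.
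\end{theorem}

The key point is that a deterrent tariff can sell a slope $q$ for strictly less than $H(q)$. A second item diverts the Agent whenever a rival tries to collect the discount.

\begin{lemma}\label{lem:two}
Suppose that $S(q,\cdot)$ has a unique maximizer $z_0\ne0$. Then there are $\vartheta,\delta>0$ such that the tariff with the two items
\[
(\beta,f)=\big(q,\ H(q)-\delta\big)\qquad\text{and}\qquad(\beta,f)=\big(q-\vartheta z_0,\ H(q-\vartheta z_0)\big)
\]
is deterrent.
\end{lemma}

\begin{proof}
By Danskin's theorem, $H$ is differentiable at $q$, with gradient $b(z_0)$. Let
\[
\varphi(z):=g(z-\vartheta z_0)-g(z)+H(q)-H(q-\vartheta z_0).
\]
Since $\nabla g(z_0)=b(z_0)-Rz_0$, we have $\varphi(z_0)=\vartheta R|z_0|^2+o(\vartheta)$. Fix $\vartheta$ with $\varphi(z_0)>0$. The set $O:=\{\varphi>\varphi(z_0)/2\}$ is an open neighbourhood of $z_0$. Choose $0<\delta\le\varphi(z_0)/2$ such that $S(q,\cdot)\le H(q)-\delta$ outside $O$.

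If the first item is a maximizer at $\zeta$, then $\varphi(\zeta+q)\le\delta$. Hence $\zeta+q\notin O$ and $S(q,\zeta+q)\le H(q)-\delta$. For the second item the required inequality holds by the definition of $H$.
\end{proof}

\begin{proposition}\label{prop:stop}
Let $q$ and $z_0$ be as in Lemma \ref{lem:two}, and suppose that
\[
\mu:=\frac{S(p,z_0)}N-H\Big(\frac pN\Big)>0.
\]
There are $\alpha,T_0>0$ such that the following holds for $T\ge T_0$. Let
\[
\tau:=\inf\{t:|X_t-b(z_0)t|\ge\alpha T\}\wedge T,\qquad\xi:=r_0+I(z_0\mathbf 1_{[0,\tau]}).
\]
For any constants $k_i$ with sum zero, the contracts $\xi^i:=\ell_i-(L-\xi)/N-k_i$ are implemented by an equilibrium. Its surplus is at least $TS(p,z_0)\big(1-2de^{-\alpha^2T/(2d)}\big)$.
\end{proposition}

\begin{proof}
Under the effort $b(z_0)\mathbf 1_{[0,\tau]}$, the process $X_t-b(z_0)t$ is a Brownian motion until $\tau$. So the event $\{\tau<T\}$ has probability at most $2de^{-\alpha^2T/(2d)}$. Let $\bar\tau$ be the mean of $\tau$ under this effort. As $S(p,0)=0$, formula \eqref{eq:surplus} gives
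\begin{equation}\label{eq:vi}
v^i+r_0=k_i'+\frac{\bar\tau}NS(p,z_0),\qquad k_i':=k_i+\Big(1-\frac1N\Big)r_0.
\end{equation}
The surplus is $\bar\tau S(p,z_0)$, which satisfies the stated bound. It remains to check the conditions of Theorem \ref{thm:main}.

Divide $[0,T]$ into intervals $T_1,\dots,T_N$ of equal length. The tariff of Principal $j$ has $B=\{0,1\}$. For $t\le\tau$ it is
\begin{align*}
\beta^j_t(x)&:=\frac q{N-1}-\mathbf 1_{T_j}(t)\,x\vartheta z_0,\\
f^j_t(x)&:=\frac{H(q)}{N-1}+\mathbf 1_{T_j}(t)\Big[x\big(H(q-\vartheta z_0)-H(q)\big)-(1-x)\delta\Big].
\end{align*}
For $t>\tau$ it is $(\beta^j_t,f^j_t):=(p/N,H(p/N))/(N-1)$. At each $(t,\omega)$, the sum over $j\ne i$ is either the tariff of Lemma \ref{lem:two} or a single item $(\beta,H(\beta))$. So (a) holds.

Choosing $x=0$ throughout gives the element
\[
\theta=q\cdot X_\tau-H(q)\tau+\delta\,\big|[0,\tau]\setminus T_i\big|+\frac pN\cdot(X_T-X_\tau)-H\Big(\frac pN\Big)(T-\tau)
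\]
of $\sum_{j\ne i}\Theta^j$. On the other hand,
\[
\eta^i=k_i'+\frac pN\cdot X_T+\Big(1-\frac1N\Big)\big(z_0\cdot X_\tau-g(z_0)\tau\big).
\]
Put $\pi:=p/N+(1-1/N)z_0$. Since $q\cdot b(z_0)-H(q)=z_0\cdot b(z_0)-g(z_0)=h(z_0)$, we get
\[
\eta^i-\theta=k_i'+\frac TNS(p,z_0)-\mu(T-\tau)-\delta\,\big|[0,\tau]\setminus T_i\big|+(\pi-q)\cdot\big(X_\tau-b(z_0)\tau\big).
\]
Now $(T-\tau)+|[0,\tau]\setminus T_i|\ge T-T/N\ge T/2$. Choose $\alpha$ with $\alpha|\pi-q|\le(\mu\wedge\delta)/4$. Then (b) holds with
\[
y^i:=k_i'+\frac TNS(p,z_0)-\frac{\mu\wedge\delta}4\,T.
\]
Since $T-\bar\tau\to0$, \eqref{eq:vi} shows that (c) holds for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
The convex function $H$ is differentiable almost everywhere. At such a point $q$, every maximizer of $S(q,\cdot)$ lies in the set $\{z:b(z)=\nabla H(q)\}$ and minimizes $|z|$ there. This set is convex, so the maximizer is unique.

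Suppose that $H(p)=0$. Then $H(p/N)=0$ by convexity. Let each Principal offer the single contract $\ell_i-(L-r_0)/N-k_i$, with $\sum_ik_i=0$. She gets $k_i-r_0/N$. As in \eqref{eq:coop}, a deviation gives her at most $k_i-r_0/N+TH(p/N)$. Condition (E2) follows from Lemma \ref{lem:account}. This is an equilibrium with surplus $0=TH(p)$.

Suppose that $H(p)>0$. Let $z$ maximize $S(p/N,\cdot)$. Then $NH(p/N)=S(p,z)-(N-1)h(z)$. This is less than $H(p)$, because it is zero if $z=0$, and $h(z)>0$ otherwise. So (ii) follows from Proposition \ref{prop:stop} with $q=p$.

For (i), let $q\to p$ along points where the maximizer $z_q$ is unique. The $z_q$ stay bounded, so $S(p,z_q)=H(q)+(p-q)\cdot b(z_q)\to H(p)$. For $q$ close to $p$ we thus have $z_q\ne0$ and $\mu>0$, and Proposition \ref{prop:stop} applies.
\end{proof}

\section{Application to the linear-quadratic model}\label{sec:lq}

\subsection{The model and the benchmark without communication}

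Let $A=\R^d$ and $c(a)=\sum_ka_k^2/(2\lambda_k)$, with $\lambda_k>0$. Put $D:=\mathrm{diag}(\lambda_k)$ and $\kappa_k:=\lambda_k-R$. Then
\[
b(z)=Dz,\qquad g(z)=\frac12\sum_k\kappa_kz_k^2,\qquad S(\beta,z)=\sum_k\Big(\lambda_k\beta_kz_k-\frac{\lambda_k+R}2z_k^2\Big).
\]
The model of \cite[Section 5]{MR} has output $dX=K\nu\,dt+\Sigma\,dW$ and cost $|\nu|^2/2$. For invertible $K$ and $\Sigma$, it takes the above form after a linear change of coordinates. The $\lambda_k$ are then the eigenvalues of $(\Sigma^{-1}K)(\Sigma^{-1}K)^\top$.

Assumption \ref{as:nd} says here that $\lambda_k\ne R$ for all $k$. We call task $k$ \emph{elastic} if $\lambda_k>R$, and \emph{inelastic} if $\lambda_k<R$. For $L=p\cdot X_T$, the cooperative slope is
\[
z^\star_k=\frac{\lambda_kp_k}{\lambda_k+R}.
\]
The slope in the next proposition is the one found in \cite{HM88,Dix,MR}. We include the proof to make clear that path-dependent contracts alone do not improve on it.

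\begin{proposition}\label{prop:bench}
Let the Principals be risk-neutral and restricted to single contracts, and let $L=p\cdot X_T$. In every equilibrium, the total contract has the constant sensitivity $z_k=\lambda_kp_k/(\lambda_k+NR)$. The loss of surplus is $\frac T2\sum_k(\lambda_k+R)(z_k^\star-z_k)^2$.
\end{proposition}

\begin{proof}
Let $Z$ be the sensitivity. Martingale representation under $\P^{DZ}$ gives
\[
\ell_i-\xi^i=v^i+\int V^i\cdot(dX-DZ\,dt),\qquad V^i\in\BMO.
\]
Let $x:=(D+R)^{-1}(DV^i-RZ)\mathbf 1_{\{|Z|+|V^i|\le m\}}$. Principal $i$ may add $I(Z+x)-I(Z)\in\Cc$ to her contract. This leaves the value of the Agent unchanged, and changes her payoff by
\[
\E^{D(Z+x)}\int\Big[x\cdot(DV^i-RZ)-\tfrac12x\cdot(D+R)x\Big]dt=\tfrac12\,\E^{D(Z+x)}\int x\cdot(D+R)x\,dt.
\]
So $x=0$ for every $m$, that is, $DV^i=RZ$. Put $P:=Z+\sum_iV^i=(1+NRD^{-1})Z$. Adding up the payoffs of all parties,
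\[
L=\text{const}-\int\big(g(Z)+NR|Z|^2\big)dt+\int P\cdot dX.
\]
This is an equation of type \eqref{eq:bsde} for $P$, with a quadratic form as generator. By (B2), $P=p$. The formula for the loss follows from that for $S$.
\end{proof}

\subsection{A folk theorem}

Let $\bar g(z):=\frac12\sum_k\kappa_k^+z_k^2$. For $\eta\in\Cc$, define $\overline U(\eta)\in\R$ and $\pi^\eta\in\BMO$ by
\[
\eta=\overline U(\eta)-\int\bar g(\pi^\eta_t)dt+\int\pi^\eta_t\cdot dX_t.
\]
One may think of $\overline U(\eta)$ as the value of $\eta$ to an Agent who can hedge the inelastic tasks for free. If all tasks are elastic, then $\overline U=U^A$. If none is, then $\overline U(\eta)=\E[\eta]$.

\begin{theorem}\label{thm:folk}
Let $\xi^1,\dots,\xi^N\in\Cc$ have sum $\xi$, with sensitivity $Z^\star$, and recall \eqref{eq:eta}.
\begin{itemize}
\item[(i)] Suppose that the Principals are risk-neutral, or that all tasks are elastic. If an equilibrium implements these contracts, then
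\begin{equation}\label{eq:folk}
U^A(\xi)=r_0\qquad\text{and}\qquad v^i\ge U_i\big(\overline U(\eta^i)-r_0\big)\quad\text{for all }i.
\end{equation}
\item[(ii)] Conversely, for any utilities $U_i$, suppose that \eqref{eq:folk} holds with strict inequalities, and that $Z^\star$ and the $\pi^{\eta^i}$ are bounded. Then an equilibrium implements these contracts.
\end{itemize}
\end{theorem}

The boundedness in (ii) is automatic if the $\ell_j$ and $\xi^j$ are Lipschitz functionals of the path. Indeed, such a terminal condition and a deterministic, locally Lipschitz generator give a bounded $Z$ in \eqref{eq:bsde} \cite{CN}.

The bound in \eqref{eq:folk} comes from one deviation which cannot be punished. The Principal sells her project to the Agent and lets him hedge the inelastic tasks with her.

\begin{lemma}\label{lem:safe}
Consider an equilibrium. Suppose that Principal $i$ is risk-neutral, or that all tasks are elastic. Suppose that the Agent has a strategy in the mechanisms $j\ne i$ such that $\overline U(\ell_i+\sum_{j\ne i}\xi^j_e)\ge y$ at every leaf. Then $v^i\ge U_i(y-r_0)$.
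\end{lemma}

\begin{proof}
Fix $v<y-r_0$. Let Principal $i$ offer the account
\[
\Big\{\ell_i-v+\int x\cdot dX:\ x_k=0\text{ for elastic }k,\ \ |x_k|\le m\text{ for inelastic }k\Big\}.
\]
Let the Agent use the given strategy. By Lemma \ref{lem:account}(i), he can obtain $y_e^m-v$ at the leaf $e$, where $y^m_e$ solves \eqref{eq:bsde} for the terminal value $\ell_i+\sum_{j\ne i}\xi^j_e$ and the generator
\[
F^m(\zeta)=\bar g(\zeta)+\frac12\sum_{\kappa_k<0}\kappa_k\big((|\zeta_k|-m)^+\big)^2.
\]
These generators increase to $\bar g$. By (B3), for large $m$ we have $y_e^m-v\ge r_0$ at each of the finitely many leaves.

By (E2) the Agent has a best response, and its value is at least $r_0$. Consider one of its leaves, with choice $x$ and total sensitivity $Z$. For inelastic $k$, Lemma \ref{lem:account}(ii) says that $x_k$ minimizes $|Z_k|$, the rest of the exposure being fixed. Hence $x_kZ_k\le0$. The expected net income of Principal $i$ is $v-\E^{DZ}\int x\cdot DZ\,dt\ge v$. If all tasks are elastic, her net income is $v$ surely. In both cases (E1) gives $v^i\ge U_i(v)$. Let $v\uparrow y-r_0$.
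\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:folk}]
(i) If $U^A(\xi)>r_0$, a Principal gains by subtracting a small constant from all the contracts in her mechanism. For the inequality, let the Agent follow his equilibrium strategy in the mechanisms $j\ne i$, acting as if each lottery of Principal $i$ had produced some fixed point of its support. He always ends with the contracts $\xi^j$. Apply Lemma \ref{lem:safe}.

(ii) Let $m$ bound all the $\pi^{\eta^i}$. Give every Principal the tariff
\[
B=[-m,m]^d,\qquad\beta(x)=\frac x{N-1},\qquad f(x)=\frac{\bar g(x)}{N-1}.
\]
Choosing $\pi^{\eta^i}$ in each of the tariffs $j\ne i$ gives $\theta=\eta^i-\overline U(\eta^i)$. So conditions (b) and (c) of Theorem \ref{thm:main} hold with $y^i=\overline U(\eta^i)$.

To check (a), consider a maximizer at $\zeta$ in the sum of $N-1$ of these tariffs, and let $x$ be the average of its components. Since $\bar g$ is convex, the total fee is $\bar g(x)$, and $x$ maximizes $g(\zeta+x)-\bar g(x)$ on $B$. Put $z:=\zeta+x$. We prove $S(x,z)\le\bar g(x)$ coordinate by coordinate.

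If $k$ is inelastic, then $x_k$ minimizes $|z_k|$. So $x_kz_k\le0$, and the $k$th term of $S(x,z)$ is nonpositive. If $k$ is elastic, then $x_k$ maximizes $\zeta_kx_k$. So $\zeta_kx_k\ge0$, and
\[
\lambda_kx_kz_k-\frac{\lambda_k+R}2z_k^2-\frac{\kappa_k}2x_k^2=-R\zeta_kx_k-\frac{\lambda_k+R}2\zeta_k^2\le0.\qedhere
\]
\end{proof}

\subsection{Comparison with the aggregated offer}

We now determine when competing Principals can do exactly as well as merged ones. The negative part of the next theorem covers all equilibria, including those in which the individual contracts are drawn at random. For $z\in\R^d$, put
\[
\pi(z):=\frac pN+\Big(1-\frac1N\Big)z,\qquad\Delta(z):=\frac{S(p,z)}N+\Big(1-\frac1N\Big)g(z)-\bar g(\pi(z)).
\]

\begin{theorem}\label{thm:exact}
Let the Principals be risk-neutral, let $L=p\cdot X_T$, and let $T>0$ be arbitrary.
\begin{itemize}
\item[(i)] If $\Delta(z)>0$, there is an equilibrium whose total contract is $r_0+I(z)$ at every leaf. If $\Delta(z)<0$, there is none.
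\item[(ii)] At the cooperative slope,
\[
\Delta(z^\star)=\sum_{\lambda_k>R}\frac{R^2}{N\lambda_k}\Big(1-\frac{\lambda_k-R}{2N\lambda_k}\Big)(z_k^\star)^2+\sum_{\lambda_k<R}\Big(\frac RN-\frac{R-\lambda_k}2\Big)(z_k^\star)^2.
\]
The cooperative surplus $TH(p)$ is attained by some equilibrium if $\Delta(z^\star)>0$, and by none if $\Delta(z^\star)<0$.
\item[(iii)] It is attained for every $p$ if $\lambda_k>(1-2/N)R$ for all $k$. In particular, it is always attained when $N=2$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $\xi:=r_0+I(z)$ and $\pi:=\pi(z)$. Then
\begin{equation}\label{eq:avg}
\frac LN+\Big(1-\frac1N\Big)\xi=\Big(1-\frac1N\Big)\big(r_0-Tg(z)\big)+\pi\cdot X_T.
\end{equation}
For the contracts $\xi^i:=\ell_i-(L-\xi)/N$, each $\eta^i$ equals \eqref{eq:avg}, and $v^i=(TS(p,z)-r_0)/N$. Hence $\pi^{\eta^i}=\pi$ and $v^i+r_0-\overline U(\eta^i)=T\Delta(z)$. If $\Delta(z)>0$, Theorem \ref{thm:folk}(ii) applies.

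Conversely, take an equilibrium with mechanisms $\Mc^j$ and total contract $\xi$ at every leaf. Let $\Q$ be the measure under which $X$ has the constant drift $\nabla\bar g(\pi)$. The function $\bar g$ is convex, and $\pi\cdot\nabla\bar g(\pi)=2\bar g(\pi)$. Taking expectations in the definition of $\overline U$ therefore gives
\begin{equation}\label{eq:dual}
\overline U(\eta)\ge\E^\Q[\eta]-T\bar g(\pi)\qquad\text{for all }\eta\in\Cc.
\end{equation}
For a menu $\Mc$, let $G(\Mc):=\sup_{\chi\in\Mc}\E^\Q[\chi]$. For a mechanism of higher depth, let $G(\Mc)$ be the supremum over its lotteries of the minimum of $G$ over the support. By induction on the depth, for any number below $G(\Mc^j)$ the Agent can make $\E^\Q[\xi^j_e]$ exceed that number at every leaf. Lemma \ref{lem:safe} and \eqref{eq:dual} give
\[
v^i+r_0\ge\E^\Q[\ell_i]+\sum_{j\ne i}G(\Mc^j)-T\bar g(\pi).
\]
Now follow the equilibrium strategy, and in every lottery take a draw with the smallest $G$. This leads to a leaf at which $\E^\Q[\xi_e^j]\le G(\Mc^j)$ for all $j$. Hence $\sum_jG(\Mc^j)\ge\E^\Q[\xi]$. Summing over $i$ and using \eqref{eq:avg},
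\begin{align*}
TS(p,z)+(N-1)r_0&\ge\E^\Q[L+(N-1)\xi]-NT\bar g(\pi)\\
&=(N-1)\big(r_0-Tg(z)\big)+NT\bar g(\pi).
\end{align*}
This says that $\Delta(z)\ge0$.

(ii) The formula follows from $S(p,z^\star)=g(z^\star)+R|z^\star|^2$ and $\pi(z^\star)_k=(1+R/(N\lambda_k))z_k^\star$. Equality holds in \eqref{eq:coop} if and only if $y_e=r_0$ and $Z_e=z^\star$ at every leaf. So (i) applies.

(iii) All the coefficients in (ii) are then positive, so $\Delta(z^\star)>0$ when $p\ne0$. The case $p=0$ was treated in the proof of Theorem \ref{thm:long}.
\end{proof}

\paragraph{Link with the results of \cite{BW} and \cite{MR}.} With single contracts and $p\ne0$, two Principals fall short of the cooperative surplus for every $R>0$ (Proposition \ref{prop:bench}). With communication, they attain it for every $R$ other than $\lambda_1,\dots,\lambda_d$, although it is not first best.

\paragraph{The role of nonlinear contracts.} Suppose that $\Delta(z^\star)<0$. Then $\Delta<0$ near $z^\star$, so every equilibrium with a fixed linear total contract loses an amount of order $T$. The stopped contract of Proposition \ref{prop:stop} loses an exponentially small amount. Over long horizons, competing Principals thus do strictly better with a nonlinear contract, in a model where a single Principal would use a linear one.

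\begin{remark}[Risk-averse Principals]
Suppose that all tasks are elastic, $L=p\cdot X_T$ with $p\ne0$, and $U_i(x)=-e^{-R_ix}$ with arbitrary $R_i>0$. Put $\rho:=(\sum_i1/R_i)^{-1}$ and $t_i:=\rho/R_i$. In the cooperative solution of \cite{HM87}, the Agent has a slope $z$ and Principal $i$ keeps the slope $t_iu$, where $u=p-z$ and $(\lambda_k+\rho)u_k=Rz_k$. Her certainty equivalent exceeds $\overline U(\eta^i)-r_0$ by
\[
T\Big(t_iu\cdot Dz-\frac{\rho t_i}2|u|^2-g(z+t_iu)+g(z)\Big)=Tt_i\sum_k\Big(\lambda_k+\frac\rho2-\frac{t_i\kappa_k}2\Big)u_k^2>0.
\]
By Theorem \ref{thm:folk}(ii), this solution is an equilibrium outcome for every $N$ and $T$.
\end{remark}

\begin{remark}[The degenerate case]\label{rem:deg}
Suppose that $\lambda_k=R$ for all $k$, so that Assumption \ref{as:nd} fails. Then $g=0$ and $U^A(\xi)=\E[\xi]$. A Principal can add $\int x\cdot dX$ to all her contracts without changing the value of any choice of the Agent. For risk-neutral Principals and linear $L$, the proof of Proposition \ref{prop:bench} then applies to every implemented profile. So some form of nondegeneracy is needed to implement any other slope.
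\end{remark}

\section{Conclusion}

In the Brownian model studied here, the inefficiency of common agency depends on the restriction to single contracts. Under a nondegeneracy condition, private communication with the Agent is enough to detect and punish deviations. Risk-neutral Principals with a linear total payoff can then approach the cooperative surplus over long horizons. With quadratic costs, two of them attain it at every horizon.

The construction uses the exponential utility of the Agent, the absence of limited liability, and the commitment of all parties to lotteries whose stakes are large off the equilibrium path. We do not know how much survives without these features. We have also left open the case $\Delta(z^\star)=0$, and the exact set of equilibrium outcomes for non-quadratic costs at a fixed horizon.

\end{document}
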